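# The diffusion surrogate at one node determines the graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate models for diffusion on a graph with communities approximate one scalar function: the state of a given node at a given time, as a function of the diffusivities within and between communities. We ask how much of the graph this function remembers when the diffusion starts at the observed node. With one community, it fails to determine almost every weighted graph. We prove that with two or more communities it determines almost every weighted graph up to relabelling. It also determines the unweighted stochastic block model with high probability, from every node. In that case $O(N\log N)$ correct digits suffice for $N$ nodes, and a power of $N$ is necessary. The proof combines a rigidity theorem for symmetric matrix pencils with a simple spectrum theorem for a random Laplacian relative to a fixed quadratic form.

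**Keywords:** diffusion on graphs · surrogate models · identifiability · stochastic block model · determinantal representations

## 1 Introduction

Sparse polynomial expansions are a standard substitute for expensive parameter-to-solution maps [1]. D'Inverno, Ajavon and Brugiapaglia [8] brought them to diffusion on graphs. In their model the nodes form $K$ communities, and each of the $d=K(K+1)/2$ pairs of communities has its own diffusivity. The quantity of interest $f_v$ is the state of one node $v$ at a final time $T$. They prove that $f_v$ is holomorphic and approximate it for stochastic block models and two social networks, mostly with $K=2$.

Such a surrogate is a single function of three variables, while the network may have many thousands of edges. *How much of the network can be read from it?* We consider the most local experiment: put one unit of heat at $v$ and record how much is there at time $T$. With one community, the answer depends only on the spectral measure of the Laplacian at $v$, which consists of at most $2N$ numbers. We show that a second community typically reveals every edge.

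Earlier identification results use other data. Blåsten, Isozaki, Lassas and Lu [4] observe heat flow on a set of nodes that satisfies a geometric condition. The method of [11] grounds individual nodes. In the program of determining graphs by their spectra [17], Xiang [18] recently proved that almost every graph is determined by the adjacency spectra of the graph and its complement. That invariant is global and consists of $O(N)$ numbers, so the result has no counterpart for real weights. To our knowledge, the corresponding question for the Laplacian spectrum is open. In control theory, Sontag, Wang and Megretski [14] showed that constant inputs do *not* identify a generic bilinear system. Our model is a symmetric bilinear system, and we use only constant inputs.

### 1.1 Main contributions

1. Under explicit nondegeneracy conditions, $f_v$ determines a graph with two communities up to an orthogonal change of basis in each community (Theorem 1).
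2. For $K\ge2$, almost every weighted graph is determined by $f_v$, for each $v$. This is false for $K=1$ (Theorem 2).
3. With high probability, the unweighted stochastic block model with $K\ge2$ is determined by $f_v$, for all $v$ simultaneously (Theorem 3).
4. For that model, $O(N\log N)$ correct digits of $f_v$ suffice, while $N^{2/(d+1)}/\log N$ do not, up to a constant factor (Corollary 1).

### 1.2 Outline

Section 2 introduces the model, the nondegeneracy conditions and the tools we cite. Section 3 states and proves the results, and Section 4 discusses their limits. The random matrix lemma is proved in Appendix A.

## 2 Diffusion on graphs with communities

### 2.1 Solution maps: basic concepts and notation

Fix a partition $V=\mathcal C_1\sqcup\dots\sqcup\mathcal C_K$, with $n_i=|\mathcal C_i|\ge2$ and $N=|V|$. A *graph* is a symmetric nonnegative matrix $W$ on $V$ with zero diagonal. It is *unweighted* if its entries are $0$ or $1$. For $i\le j$, let $\mathcal L_{ij}$ be the $N\times N$ Laplacian of the edges between $\mathcal C_i$ and $\mathcal C_j$. Fix $T>0$ and put

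$$
\mathcal L(\mathbf c)=\sum_{i\le j}c_{ij}\mathcal L_{ij},\qquad f_v(\mathbf c)=e_v^\top e^{-T\mathcal L(\mathbf c)}e_v,\qquad \mathbf c\in[0,1]^d .
$$

This is the time-independent affine model of [8], with $c_{ij}=(y_{\sigma(i,j)}+1)/2$ and initial condition $e_v$. The map $f_v$ is entire, so it determines every homogeneous polynomial $e_v^\top\mathcal L(\mathbf c)^ke_v$. It therefore carries the same information as the rational function

$$
F_v(\mathbf c)=e_v^\top(I+\mathcal L(\mathbf c))^{-1}e_v .
$$

A tilde marks the objects of a second graph on the same partitioned set.

**Definition 1 (Determination at a node).** A *relabelling* is a permutation of $V$ that fixes $v$ and preserves each community. A graph $W$ is *determined at $v$* within a class of graphs if every $\tilde W$ in the class with $\tilde f_v=f_v$ is obtained from $W$ by a relabelling.

### 2.2 Nondegeneracy assumption for two communities

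Let $K=2$ and $(a,b,c)=(c_{11},c_{22},c_{12})$. Write

$$
\mathcal L_{11}=L_1\oplus0,\qquad \mathcal L_{22}=0\oplus L_2,\qquad \mathcal L_{12}=\begin{pmatrix}D_1&-B\\-B^\top&D_2\end{pmatrix},
$$

where $D_1=\operatorname{diag}(B\mathbf 1)$ and $D_2=\operatorname{diag}(B^\top\mathbf 1)$. Suppose that both communities are connected.

Let the columns of $\Phi$ be orthogonal nonconstant eigenvectors of $L_1$, scaled so that $\Phi^\top L_1\Phi=I_{n_1-1}$. Then $\Phi\Phi^\top$ is the pseudoinverse $L_1^+$. Define $\Psi$ from $L_2$ in the same way, and let $X=\Phi\oplus\Psi$. Let $\omega\perp\mathbf 1$ be a unit vector that is constant on each community, and let $\varrho\ne0$ be its value on $\mathcal C_1$ minus its value on $\mathcal C_2$. Set

$$
\Lambda=X^\top X,\quad H=X^\top\mathcal L_{12}X,\quad h=X^\top\mathcal L_{12}\omega,\quad \kappa=\omega^\top\mathcal L_{12}\omega,\quad g=X^\top e_v .
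$$

With subscripts denoting blocks, we have

$$
H_{12}=-\Phi^\top B\Psi,\quad h_1=\varrho\,\Phi^\top D_1\mathbf 1,\quad h_2=-\varrho\,\Psi^\top B^\top\mathbf 1,\quad \kappa=\varrho^2\mathbf 1^\top D_1\mathbf 1. \tag{1}
$$

Let $P_1=I\oplus0$ and $P_2=0\oplus I$. Passing to the basis $(\mathbf 1,\omega,X)$ and eliminating $\omega$ by a Schur complement gives

$$
F_v=\frac1N+\frac{\omega_v^2}{1+c\kappa}+\gamma(c)^\top\big(\Gamma(c)+aP_1+bP_2\big)^{-1}\gamma(c), \tag{2}
$$

where

$$
\Gamma(c)=\Lambda+cH-\frac{c^2}{1+c\kappa}hh^\top,\qquad \gamma(c)=g-\frac{c\,\omega_v}{1+c\kappa}h . \tag{3}
$$

A *critical space* of $\mathcal C_1$ is a space $\Phi E+\mathbb C\mathbf 1$, where $c\notin\mathbb R$ and $E$ is the eigenspace of an algebraically multiple eigenvalue of $\Gamma_{11}(c)$.

**Assumption 1 (Nondegeneracy).** The following conditions hold, and they also hold with the two communities exchanged.

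- **(A1)** $L_1$ has simple spectrum.
- **(A2)** $\phi^\top B\psi\ne0$ for all nonconstant eigenvectors $\phi$ of $L_1$ and $\psi$ of $L_2$.
- **(A3)** $\dim\ker(L_1-\mu BL_2^+B^\top)\le1$ for every real $\mu\ne0$.
- **(A4)** No critical space of $\mathcal C_1$ contains a vector $x\ne0$ with $B^\top x$ constant.

None of these conditions involves $v$.

**Remark 1 (Critical spaces are few).** By (1), the critical spaces of $\mathcal C_1$ depend only on $(L_1,D_1)$. Under (A1), the discriminant of $(1+c\kappa)\Gamma_{11}(c)$ is nonzero at $c=0$ and has degree at most $2n_1^2$. Hence there are at most $2n_1^3$ critical spaces. If $-a$ is the eigenvalue in question, every $x$ in the critical space satisfies $(I+cD_1+aL_1)x\in\operatorname{span}(\mathbf 1,D_1\mathbf 1)$. Its dimension is therefore at most

$$
2+\dim\ker(I+cD_1+aL_1). \tag{4}
$$

### 2.3 Anticoncentration and counting: basic tools

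For a fixed $p\in(0,1)$, write $\vartheta=\max(p,1-p)$. We use four known results.

- **Odlyzko [12].** An affine subspace of $\mathbb C^m$ of dimension $k$ contains at most $2^k$ vectors with entries in $\{0,1\}$. A vector of independent Bernoulli$(p)$ entries lies in it with probability at most $\vartheta^{m-k}$.
- **Halász [10].** Let $a_1,\dots,a_m$ be nonzero reals, and let $R_\ell$ count the solutions of $\pm a_{i_1}\pm\dots\pm a_{i_{2\ell}}=0$. For independent Bernoulli$(p)$ variables $\varepsilon_i$,
$$
\sup_t\mathbb P\Big(\sum_i\varepsilon_ia_i=t\Big)=O_{\ell,p}\big(R_\ell\,m^{-2\ell-1/2}\big). \tag{5}
$$
The usual statement has $p=1/2$. The general case follows by writing each variable as a mixture of a fair coin and a constant.
- **Szemerédi–Trotter [15].** There are $O(m^{4/3})$ incidences between $m$ points and $m$ lines in the real plane.
- **Rónyai–Babai–Ganapathy [13].** A list of $s$ complex polynomials of degree at most $D$ in $k$ variables has at most $\binom{sD+k}{k}$ patterns of zero and nonzero values.

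For $x\in\mathbb R^n$, let $\chi(x)=n^{-2}\#\{(i,j):x_i=x_j\}$. By Cauchy–Schwarz, $x$ takes at least $1/\chi(x)$ distinct values, and

$$
\#\{(i,j):x_i=\varphi(x_j)\}\le n^2\chi(x)\quad\text{for every injective }\varphi:\mathbb R\to\mathbb R. \tag{6}
$$

## 3 Theoretical guarantees

A symmetric determinantal representation of a smooth plane curve can be recovered from one contact curve. This goes back to Dixon [9]; see also [3], and [6] for generic finiteness results in higher dimension. We need the following real affine version, for which we give a short proof.

**Lemma 1 (One entry of the resolvent).** *Let $\Gamma,P,\tilde\Gamma,\tilde P$ be real symmetric $m\times m$ matrices, and let $\gamma,\tilde\gamma\in\mathbb R^m$ with $\gamma\ne0$. Put $M=zI+\Gamma+\tau P$ and define $\tilde M$ likewise. Suppose that $\Delta=\det M$ is irreducible in $\mathbb C[z,\tau]$ and defines a smooth affine curve, and that*

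$$
\gamma^\top M^{-1}\gamma=\tilde\gamma^\top\tilde M^{-1}\tilde\gamma .
$$

*Then some real orthogonal $Q$ satisfies $Q\Gamma=\tilde\Gamma Q$, $QP=\tilde PQ$ and $Q\gamma=\tilde\gamma$. Moreover, $\gamma$ is cyclic for $\Gamma+\tau P$ for all but finitely many real $\tau$.*

*Proof.* Let $x=\operatorname{adj}(M)\gamma$ and $q=\gamma^\top x$. The polynomial $q$ has degree exactly $m-1$ in $z$, so it is coprime to $\Delta$. Hence $\Delta$ divides $\tilde\Delta$. Both are monic of degree $m$ in $z$, so $\tilde\Delta=\Delta$ and $\tilde q=q$.

On the curve, the adjugates are symmetric of rank at most one. Thus $xx^\top=q\operatorname{adj}M$ and $\tilde x\tilde x^\top=q\operatorname{adj}\tilde M$, which gives

$$
(\tilde x_ix_j/q)^2=(\operatorname{adj}\tilde M)_{ii}(\operatorname{adj}M)_{jj}.
$$

The coordinate ring of a smooth irreducible curve is integrally closed. So $\tilde xx^\top/q$ agrees on the curve with a polynomial matrix $Y(z,\tau)$ of degree less than $m$ in $z$. Let $Q(\tau)$ be its coefficient of $z^{m-1}$.

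For real $\tau$ outside a finite set, $\Delta(\cdot,\tau)$ has distinct real roots $z_1,\dots,z_m$, and $q$ vanishes at none of them. Let $u_k,\tilde u_k$ be real unit null vectors of $M,\tilde M$ at $z_k$. There $\operatorname{adj}M=\Delta_z\,u_ku_k^\top$, and likewise for $\tilde M$. Therefore

$$
(u_k^\top\gamma)^2=q/\Delta_z=(\tilde u_k^\top\tilde\gamma)^2\ne0 .
$$

This proves cyclicity. Choose signs so that $u_k^\top\gamma=\tilde u_k^\top\tilde\gamma$. Lagrange interpolation gives

$$
Q(\tau)=\sum_k\frac{Y(z_k,\tau)}{\Delta_z(z_k,\tau)}=\sum_k\tilde u_ku_k^\top .
$$

This matrix is orthogonal, sends $\gamma$ to $\tilde\gamma$, and intertwines $\Gamma+\tau P$ with $\tilde\Gamma+\tau\tilde P$. It is a polynomial in $\tau$ that is bounded on the real line, so it is constant. ∎

**Theorem 1 (Rigidity of the solution map).** *Let $K=2$ and let $W$ satisfy Assumption 1. Let $v$ be any node and $\tilde W$ any graph with $\tilde f_v=f_v$. Then there is an orthogonal matrix $U=U_1\oplus U_2$ such that*

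$$
U\mathbf 1=\mathbf 1,\qquad Ue_v=e_v,\qquad \tilde{\mathcal L}_{ij}=U\mathcal L_{ij}U^\top\quad(1\le i\le j\le2).
$$

*Proof.* We may assume $v\in\mathcal C_1$, so that $g_2=0$ and $g_1\ne0$. We apply Lemma 1 for each small value of $c$, and then show that the resulting matrix does not depend on $c$.

*Step 1: weak coupling gives a smooth curve.* Let $\Delta_c(a,b)=\det(\Gamma(c)+aP_1+bP_2)$. It defines a curve of bidegree $(n_1-1,n_2-1)$ in $\mathbb P^1\times\mathbb P^1$. By (A1), at $c=0$ this curve is a grid of distinct horizontal and vertical lines. By compactness, for small $c$ any singular point lies near a crossing of the grid.

A crossing corresponds to an index $i$ of the first block and an index $j$ of the second. Near it, the Schur complement onto these two indices has the form

$$
\begin{pmatrix}s&c\beta\\c\beta&t\end{pmatrix},\qquad s=a+\Lambda_{ii}+O(c),\quad t=b+\Lambda_{jj}+O(c),\quad\beta=H_{ij}+O(c),
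$$

with $s,t,\beta$ holomorphic in $(a,b,c)$. In the local coordinates $(s,t,c)$ the curve is $st=c^2\beta^2$. At a singular point, differentiation gives $s,t=O(c^2)$. For $c\ne0$ this forces $\beta=O(c)$, whereas $H_{ij}\ne0$ by (A2).

So the curve is smooth for small $c\ne0$. It is also irreducible. Indeed, both of its degrees are positive, so two complementary factors would intersect and produce a singular point.

*Step 2: an orthogonal matrix for each $c$.* For small $c>0$, the reduced denominator of (2) as a function of $(a,b)$ is $\Delta_c$. It must divide $\det(I+\tilde{\mathcal L}(\mathbf c))$, whose degrees in $a$ and $b$ are at most the ranks of $\tilde L_1$ and $\tilde L_2$. Hence the communities of $\tilde W$ are connected, and (2) applies to $\tilde W$. Letting $a=b\to\infty$ gives $\tilde\kappa=\kappa$.

Apply Lemma 1 with $z=b$, $\tau=a-b$ and $P=\tilde P=P_1$. It gives an orthogonal matrix $Q(c)=Q_1(c)\oplus Q_2(c)$ with

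$$
Q(c)\Gamma(c)=\tilde\Gamma(c)Q(c),\qquad Q(c)\gamma(c)=\tilde\gamma(c). \tag{7}
$$

For a suitable $\tau$, the Krylov matrix $\mathcal K(c)$ of the pair $(\Gamma(c)+\tau P_1,\gamma(c))$ is invertible on an interval of such $c$. On that interval $Q=\tilde{\mathcal K}\mathcal K^{-1}$. So $Q$ extends to a real rational matrix function, and (7) and $QQ^\top=I$ hold identically.

Since $g_2=\tilde g_2=0$, equations (3) and (7) give $Q_2(c)h_2=\tilde h_2$. Next, by (3), the matrix

$$
Z=\frac{\Gamma_{12}(c)}c-\frac{\gamma_1(c)h_2^\top}{\omega_v}=H_{12}-\frac{g_1h_2^\top}{\omega_v}
$$

does not depend on $c$. Its first expression shows that $Q_1ZQ_2^\top=\tilde Z$. By (1), its second expression equals

$$
Z=-\Phi_v^\top B\Psi,\qquad\text{where }\Phi_v=\Phi-(\varrho/\omega_v)\,\mathbf 1e_v^\top\Phi .
$$

*Step 3: $Q$ is constant.* The function $Q$ is bounded on the real line. If it is not constant, it has a nonreal pole $c_0$. Let $R=R_1\oplus R_2\ne0$ be its leading Laurent coefficient there, and let $\mathcal S=\mathcal S_1\oplus\mathcal S_2$ be the range of $R^\top$. Leading coefficients in the identities of Step 2 give the following facts:

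- $RR^\top=0$, so $\xi^\top\xi=0$ for every $\xi\in\mathcal S_i$.
- $\mathcal S_i$ is invariant under $\Gamma_{ii}(c_0)$.
- $\mathcal S$ is invariant under the real symmetric matrix $\hat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$.
- $R_2h_2=0$, so $\mathbf 1^\top B\Psi\eta=0$ for every $\eta\in\mathcal S_2$.

Suppose first that $\hat Z$ has an eigenvector $(\xi,\eta)\in\mathcal S$ with eigenvalue $\sigma\ne0$. Then $\sigma$ is real and $\xi\ne0$. Put $x=\Phi_v\xi$ and $y=\Psi\eta$. Since $\mathbf 1^\top By=0$, the eigenvalue equations give

$$
By=-\sigma L_1x,\qquad L_2^+B^\top x=-\sigma y .
$$

Thus $BL_2^+B^\top x=\sigma^2L_1x$. By (A3), the nonconstant vector $x$ is a complex multiple of a real vector, so $x^\top L_1x\ne0$. But $x^\top L_1x=\xi^\top\xi=0$, a contradiction.

As $\hat Z$ is diagonalizable, it therefore vanishes on $\mathcal S$. Choose $i$ with $\mathcal S_i\ne0$, and an eigenvector $\xi\in\mathcal S_i$ of $\Gamma_{ii}(c_0)$. It is both a left and a right eigenvector, and $\xi^\top\xi=0$. Hence its eigenvalue is algebraically multiple.

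If $i=1$, then $Z^\top\xi=0$ says that $B^\top\Phi_v\xi$ is constant. If $i=2$, then $Z\xi=0$ and $\mathbf 1^\top B\Psi\xi=0$ say that $B\Psi\xi=0$. Both cases contradict (A4).

*Step 4: construction of $U$.* With $Q$ constant, (3) and (7) give

$$
Qg=\tilde g,\quad Qh=\tilde h,\quad Q\Lambda Q^\top=\tilde\Lambda,\quad QHQ^\top=\tilde H .
$$

Define $U$ by $U\mathbf 1=\mathbf 1$, $U\omega=\omega$ and $UX=\tilde XQ$. It is block diagonal. The displayed identities and $\tilde\kappa=\kappa$ show that it preserves the inner product and the functional $e_v^\top$, and carries each form $\mathcal L_{ij}$ to $\tilde{\mathcal L}_{ij}$. ∎

For larger $K$ and $v\in\mathcal C_1$, set all diffusivities except $c_{11},c_{1j},c_{jj}$ to zero. The result is the solution map of the graph induced on $\mathcal C_1\cup\mathcal C_j$.

**Lemma 2 (From two communities to many).** *Suppose that every pair of communities of $W$ satisfies Assumption 1, and that the graph on $\mathcal C_1$ has no nontrivial automorphism. Let $v\in\mathcal C_1$ and $\tilde f_v=f_v$. If the matrices $U$ of Theorem 1 for the pairs $(\mathcal C_1,\mathcal C_j)$ are permutation matrices, then $\tilde W$ is a relabelling of $W$.*

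*Proof.* The permutations agree on $\mathcal C_1$. After relabelling, $W$ and $\tilde W$ can therefore differ only in the blocks $B_{ij}$ between $\mathcal C_i$ and $\mathcal C_j$ with $1<i<j$. Put $G_k=(I+c_{kk}L_k)^{-1}$ and $r=G_1e_v$. Expand $F_v$ in the diffusivities between distinct communities. The coefficient of $c_{1i}c_{ij}c_{1j}$ is

$$
2\,r^\top B_{1i}G_iB_{ij}G_jB_{1j}^\top r .
$$

By (A1), partial fractions in $c_{ii}$ and $c_{jj}$ determine

$$
(r^\top B_{1i}\psi)(\psi^\top B_{ij}\psi')(r^\top B_{1j}\psi')
$$

for all eigenvectors $\psi$ of $L_i$ and $\psi'$ of $L_j$. The outer factors are nonzero rational functions of $c_{11}$. For nonconstant $\psi$, this follows from (A2), since some nonconstant eigenvector of $L_1$ is nonzero at $v$. For constant $\psi$, it follows from $\mathbf 1^\top B_{1i}\mathbf 1>0$. Hence $\tilde B_{ij}=B_{ij}$. ∎

### 3.1 Recovery guarantees for weighted graphs

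**Theorem 2 (Two communities are necessary and sufficient).** *Let $n_i\ge4$ for all $i$. If $K\ge2$, Lebesgue-almost every graph is determined at every node among all graphs. If $K=1$, almost every graph is determined at no node.*

*Proof.* Let $K=1$, and let $W$ have positive weights and simple Laplacian spectrum. Conjugate the Laplacian by rotations near the identity that fix $\mathbf 1$ and $e_v$. This gives infinitely many graphs with the same $f_v$.

Let $K\ge2$ and consider one pair of communities. Condition (A1) holds for paths, hence almost everywhere. Given $L_1$ and $L_2$, condition (A2) excludes finitely many hyperplanes of matrices $B$.

For (A3), fix $S=BL_2^+B^\top$. Almost everywhere $\mathbf 1^\top S\mathbf 1>0$. For $\mu\ne0$, the kernel of $L_1-\mu S$ lies in the hyperplane $\{x:\mathbf 1^\top Sx=0\}$, which is complementary to the constants. The restriction of $L_1$ to this hyperplane ranges over an open set of symmetric forms. Forms of corank at least two have codimension three, so the union of their translates by multiples of $S$ is a null set.

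For (A4), consider the pairs $(L_1,D_1)$ such that $\lambda I+cD_1+aL_1$ has corank at least two for some $[\lambda:c:a]\in\mathbb P^2(\mathbb C)$. They form an algebraic set, since $\mathbb P^2$ is complete. It does not contain the Laplacian of a path paired with a diagonal matrix with distinct entries. By (4), all critical spaces therefore have dimension at most three, almost everywhere.

Given $(L_1,D_1)$, the map $B^\top$ modulo constants ranges over an open set of linear maps into a space of dimension $n_2-1\ge3$. Almost every such map is injective on the finitely many critical spaces. This proves (A4).

Finally, almost everywhere the weights are distinct, and so are the diagonal entries of each $D_i$. Since $U_iD_iU_i^\top=\tilde D_i$ is diagonal, $U_i$ is a signed permutation. It fixes $\mathbf 1$, so it is a permutation. Lemma 2 applies. ∎

### 3.2 Recovery guarantees for the stochastic block model

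In the stochastic block model, each edge between $\mathcal C_i$ and $\mathcal C_j$ is present independently with probability $p_{ij}$. Unweighted graphs form a null set, so Theorem 2 says nothing about them. We replace genericity by the next lemma, which is proved in Appendix A.

**Lemma 3 (Simple spectrum relative to a fixed form).** *Fix $p\in(0,1)$ and let $L$ be the Laplacian of $G(n,p)$. Let $S$ be a deterministic real symmetric matrix with $\mathbf 1^\top S\mathbf 1\ne0$. For some $\delta=\delta(p)>0$, the following hold with probability $1-o(1)$, uniformly in $S$.*

1. *$\dim\ker(L-\mu S)\le1$ for every real $\mu$.*
2. *Let $x^{(1)},x^{(2)},\dots$ span the nontrivial kernels with $\mu\ne0$, one for each. Each has at least $\delta n$ nonzero entries, and $\sum_i\chi(x^{(i)})\le\log n$.*

For $S=I$, the first assertion is due to Christoffersen, Luh, Nguyen and Wang [7], following the work of Tao and Vu on adjacency matrices [16]. We use the reshuffling of two neighbourhoods from [7]. We combine it with a first-moment recursion that needs no norm bound on $S$.

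**Theorem 3 (The stochastic block model is determined at every node).** *Fix $K\ge2$, $\alpha>0$ and $p_{ij}\in(0,1)$, and suppose that $n_i\ge\alpha N$ for all $i$. With probability tending to one as $N\to\infty$, the stochastic block model is determined at every node among unweighted graphs.*

*Proof.* With high probability no community has a nontrivial automorphism [5, Chapter 9]. By Lemma 2, it suffices to treat one ordered pair of communities. We verify Assumption 1 and then show that $U_1$ is a permutation.

*Step 1: conditions (A1) and (A3).* Apply Lemma 3 with $S=I$. Then condition on $B$ and $L_2$ and apply it with $S=BL_2^+B^\top$. Here $\mathbf 1^\top S\mathbf 1>0$ with high probability, because $\mathcal C_2$ is connected and $B^\top\mathbf 1$ is not constant.

*Step 2: condition (A2).* Condition on $L_1,L_2$ satisfying Lemma 3 with $S=I$. The sum $\phi^\top B\psi=\sum_{x,y}B_{xy}\phi_x\psi_y$ has $\Omega(N^2)$ nonzero coefficients. By (6), $R_1=O(N^4\chi(\psi))$. So (5) gives

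$$
\mathbb P(\phi^\top B\psi=0)=O(\chi(\psi)/N).
$$

At most $N^{9/10}\log N$ eigenvectors $\phi$ have $\chi(\phi)>N^{-9/10}$. The pairs involving them contribute $O(N^{-1/10}\log^2N)$ to the union bound. The same holds with $\phi$ and $\psi$ exchanged.

In each remaining pair, both vectors take at least $m=\lfloor N^{9/10}\rfloor-1$ distinct nonzero values. Choose an $m\times m$ submatrix of $B$ indexed by such values, and condition on the other entries. For fixed signs, the equation

$$
\pm\phi_x\psi_y\pm\phi_{x'}\psi_{y'}=t
$$

has at most $m^3$ solutions if $t=0$. If $t\ne0$, its solutions are incidences between $m^2$ distinct points and $m^2$ distinct lines, so there are $O(m^{8/3})$ of them. Thus $R_2=O(m^{20/3})$. Applying (5) to these $m^2$ coefficients bounds the probability by $O(m^{-7/3})=O(N^{-21/10})$. There are fewer than $N^2$ pairs.

*Step 3: condition (A4).* Let $A$ be the adjacency matrix of $\mathcal C_1$ and $n=n_1$. We claim that, with high probability, $M=D-A$ has corank less than $n^{2/3}$ for every complex diagonal matrix $D$.

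Otherwise, since $M$ is symmetric, it has an invertible principal submatrix $M_{JJ}$ with $|J|=\operatorname{rank}M\le n-n^{2/3}$. Then

$$
M_{J^cJ^c}=M_{J^cJ}M_{JJ}^{-1}M_{JJ^c}.
$$

Condition on all pairs of nodes that meet $J$. After clearing the denominator, the graph on $J^c$ is a zero pattern of at most $n^2$ fixed polynomials of degree at most $n$ in the entries of $D$. There are at most $(2n^3)^n$ such patterns. The claim therefore fails with probability at most $2^n(2n^3)^n e^{-\Omega(n^{4/3})}=o(1)$.

For $c\notin\mathbb R$, the matrix $I+cD_1$ is invertible. For $a\ne0$, the claim applies to $(I+cD_1+aL_1)/a$. By (4), every critical space has dimension $k\le n^{2/3}+2$.

Now condition on $(L_1,D_1)$, which fixes the critical spaces. The rows of $B$ are independent and uniform among vectors with prescribed sums. With high probability over $D_1$, each row has $e^{\Omega(N)}$ possible values.

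For one critical space, choose a basis $x^{(1)},\dots,x^{(k)}$ and nodes $r_1,\dots,r_k$ with $x^{(i)}_{r_j}=\delta_{ij}$. Expose all other rows of $B$, and then the rows $r_1,\dots,r_k$ in order. If the vectors $B^\top x^{(i)}$ are dependent modulo constants, some row $r_i$ lies in an already determined affine space of dimension at most $k$. This has probability at most $k2^ke^{-\Omega(N)}$. A union bound using Remark 1 proves (A4).

*Step 4: $U_1$ is a permutation.* Let $J_m$ be the set of nodes of $\mathcal C_1$ with exactly $m$ neighbours in $\mathcal C_2$. Since $U_1D_1=\tilde D_1U_1$, every row of $U_1$ is supported on one class $J_m$. We start from nodes of unique degree, as in [2], and proceed class by class.

Put $\lambda_m=\mathbb E|J_m|$ and $\ell=\lceil\log^3N\rceil$. If $\lambda_m\ge1$, then $m$ is within $O(\sqrt{N\log N})$ of the binomial mean. Hence $\lambda_{m'}=(1+o(1))\lambda_m$ whenever $|m'-m|\le\ell$.

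Let $m_0$ be the largest $m$ with $\lambda_m\ge1$. The $\ell$ classes after $m_0$ have expected size $1+o(1)$. Each is a singleton with probability $e^{-1}+o(1)$, and any two are singletons with probability $e^{-2}+o(1)$. By Chebyshev's inequality, there are at least $\ell/4$ singletons with high probability. By Chernoff's inequality, we may also assume that $|J_m|\le2\max(\lambda_m,\log^2N)$ for all $m$, and that $|J_m|\ge\lambda_m/2$ whenever $\lambda_m\ge\frac12\log^2N$.

List the singletons first, and then the other nonempty classes by decreasing $m$. For each class $J$ of the second kind, the union $R$ of the earlier classes satisfies

$$
|R|\ge\ell/4,\qquad |R|\ge|J|(\log N)/8 . \tag{8}
$$

Indeed, use the singletons if $\lambda_m\le\log^2N$, and $J_{m+1},\dots,J_{m+\ell}$ otherwise.

The classes depend only on $B$, so the columns $z_r=(A_{xr})_{x\in J}$, $r\in R$, have independent Bernoulli$(p_{11})$ entries. We claim that, except with probability $e^{-\Omega(|R|)}$, every nonzero $w\in\mathbb R^J$ with

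$$
w^\top z_r\in\{0,1\}\quad\text{for all }r\in R \tag{9}
$$

is a coordinate vector.

Until the columns span $\mathbb R^J$, each new one raises the rank with probability at least $1-\vartheta$. By (8), the first half of them span, except with probability $e^{-\Omega(|R|)}$. This leaves at most $2^{|J|}$ candidates for $w$. If a candidate has two nonzero entries, varying the corresponding entries of $z_r$ gives at least three values of $w^\top z_r$. If $w=te_x$ with $t\notin\{0,1\}$, one of the values is $t$. So each remaining column rejects a false candidate with probability at least $(1-\vartheta)^2$. The claim follows from (8), and it holds for all classes with high probability.

Rows of $U_1$ supported on singletons are coordinate vectors, because $U_1\mathbf 1=\mathbf 1$. Suppose inductively that $e_r$ is a row for every $r\in R$, and let $w$ be a row supported on $J$. Then $w^\top z_r=-w^\top L_1e_r$ is an entry of $\tilde W$. So (9) holds and $w$ is a coordinate vector. This completes the induction. ∎

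### 3.3 How accurate must the surrogate be?

**Corollary 1 (Polynomially many digits are necessary and sufficient).** *In the setting of Theorem 3, there is a constant $C=C(K,T)$ such that the following hold with probability tending to one.*

1. *For every $v$, each unweighted $\tilde W$ with $\|f_v-\tilde f_v\|_{L^2([0,1]^d)}\le N^{-CN}$ is a relabelling of $W$.*
2. *For a given $v$, some unweighted $\tilde W$ not isomorphic to $W$ satisfies $\|f_v-\tilde f_v\|_{L^\infty([0,1]^d)}\le\exp(-N^{2/(d+1)}/\log N)$.*

*Proof.* Suppose that $\tilde W$ is not a relabelling of $W$. By Theorem 3, $F_v-\tilde F_v\ne0$. This function has a numerator of degree less than $2N$ and a denominator equal to one at the origin. Its Taylor coefficients are integers. Hence $f_v-\tilde f_v$ has a Taylor coefficient of some order $k<2N$ and of modulus at least $T^k/k!$.

On the cube we have $0\preceq\mathcal L(\mathbf c)\preceq NI$. So the Taylor polynomial $P$ of $f_v-\tilde f_v$ of degree $M$ has uniform error at most $2(NT)^{M+1}/(M+1)!$. The inequalities of Markov and Nikolskii give

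$$
T^k/k!\le(2M^2)^k\|P\|_\infty\le(2M^2)^k(M+1)^d\|P\|_2 .
$$

Taking $M=N^2$ proves the first assertion.

For the second, let $b=N^{2/(d+1)}/\log N$. We have $|f_v|\le e^T$ whenever all $\operatorname{Re}c_{ij}\ge-1/N$. Cover $[0,1]$ by $[0,1/N]$ and the intervals $[2^j/N,2^{j+1}/N]$. This covers the cube by $O(\log^dN)$ boxes, and the bound on $f_v$ holds on the concentric polydiscs with doubled radii.

By Cauchy's estimates, on each box $f_v$ is specified to accuracy $e^{-b}/2$ by $O(b^d)$ Taylor coefficients of $O(b)$ bits each. The maps $f_v$ therefore fall into

$$
\exp\big(O(b^{d+1}\log^dN)\big)=e^{o(N^2)}
$$

cells of diameter at most $e^{-b}$. Each isomorphism class has probability at most $N!\,e^{-\Omega(N^2)}$. So the cells containing only one class have total probability $o(1)$. ∎

**Remark 2 (Size of a revealing surrogate).** The Taylor bound above shows that total degree $O(N\log N)$ reaches the accuracy required in the first assertion. For $K=2$, a polynomial in three variables with $O(N^3\log^3N)$ terms thus identifies the network.

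**Remark 3 (From constant to time-dependent diffusivities).** Under Theorem 2 or 3, the time-independent map $f_v$ determines the response at $v$ to every time-dependent choice of community diffusivities, with initial condition $e_v$. The counterexamples of [14] come from transposing a bilinear system, which has no effect here.

## 4 Conclusion

Once there are two communities, the solution map at a single node typically encodes the whole graph. This holds for generic real weights and for the dense stochastic block model, where polynomially many digits are necessary and sufficient.

These are uniqueness results, and we have not given an efficient reconstruction algorithm. The proofs use the initial condition $e_v$, and we do not know whether every nonconstant initial condition works. They also require $p_{ii}<1$: the unweighted cliques in the synthetic experiments of [8] violate (A1) and are not covered. Sparse block models and the gap between the two bounds of Corollary 1 remain open as well.

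## Appendix A Proof of Lemma 3

Let $A$ be the adjacency matrix. All constants depend only on $p$. For a set $\pi$ of at most five disjoint pairs of nodes and a real $\mu\ne0$, define

$$
V_\pi=\{x\in\mathbb R^n:x_r=x_{r'}\text{ for all }\{r,r'\}\in\pi\},\qquad E_\pi(\mu)=\{x\in V_\pi:(L-\mu S)x\perp V_\pi\}.
$$

Since $\mathbf 1^\top S\mathbf 1\ne0$, every nonzero vector of $E_\pi(\mu)$ is nonconstant. Spaces with different $\mu$ are $L$-orthogonal. So if the graph is connected, at most $n$ values of $\mu$ have $E_\pi(\mu)\ne0$. Let $\Sigma_\pi$ be the set of these values if there are at most $n$, and let it be empty otherwise.

For a subspace $E\ne0$, let $\chi(E)$ be the proportion of ordered pairs of nodes on which all vectors of $E$ agree. It equals $\chi(x)$ for generic $x\in E$. Let $\mathcal D(r,r')$ be the set of nodes other than $r,r'$ that are adjacent to exactly one of them.

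*Step 1: a good event.* For suitable $\delta,\delta'>0$ and $C_0$, the following event $\mathcal G$ has probability $1-e^{-\Omega(n)}$.

1. The graph is connected.
2. For all $\pi$ and $\mu$, every level set of every nonzero $x\in E_\pi(\mu)$ misses at least $\delta n$ nodes.
3. For every node $r$ and every set $Y$ with $|Y|\ge\delta n$, all but $C_0$ nodes $r'$ satisfy $|Y\cap\mathcal D(r,r')|\ge\delta'n$.

Property 1 is standard. If property 2 fails, then $x=t\mathbf 1+z$ with $z\ne0$ supported on a set $J$ of size $\lfloor\delta n\rfloor$. The vector $Lz$ lies in the deterministic space $S(\mathbb R\mathbf 1+\mathbb R^J)+V_\pi^\perp$, of dimension at most $|J|+6$. Outside $J$ it equals $-A_{J^cJ}z$. So the columns of $A_{J^cJ}$ are dependent modulo a fixed space of at most that dimension. This has probability at most $n\vartheta^{n-3|J|-6}$. For small $\delta$, a union bound over $J$ and $\pi$ succeeds.

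For property 3, fix $r$, $Y$ and a set $R$ of $C_0$ other nodes, and condition on the edges at $r$. The edges from $R$ to $Y\setminus(R\cup\{r\})$ are independent. For small $\delta'$, all nodes of $R$ violate the bound with probability $e^{-\Omega(C_0\delta n)}$. For large $C_0$, this outweighs the $n^{C_0+1}2^n$ choices.

*Step 2: reshuffling.* Fix $\pi$ with $|\pi|\le4$. Let $r\ne r'$ be nodes not used by $\pi$, and let $\pi'=\pi\cup\{\{r,r'\}\}$. For $\mu\in\Sigma_{\pi'}$, put

$$
Y=\{j:x_j\ne x_r\text{ for some }x\in E_{\pi'}(\mu)\}.
$$

Call the triple $(\mu,r,r')$ *nested* if $E_{\pi'}(\mu)\subseteq E_\pi(\mu)$. Call it *spread* if $|Y\cap\mathcal D(r,r')|\ge\delta'n/2$.

Condition on $A_{rr'}$, on the graph away from $r,r'$, and on all sums $A_{rj}+A_{r'j}$. This determines $\mathcal D(r,r')$ and the form $L$ on $V_{\pi'}$. Hence it determines the spaces $E_{\pi'}(\mu)$ and which triples are spread. The differences $\varepsilon_j=A_{rj}-A_{r'j}$, $j\in\mathcal D(r,r')$, remain independent uniform signs.

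Choose a generic $x\in E_{\pi'}(\mu)$. If the triple is nested, then $(e_r-e_{r'})^\top(L-\mu S)x=0$, that is,

$$
\sum_{j\in\mathcal D(r,r')}\varepsilon_j(x_r-x_j)=\mu(e_r-e_{r'})^\top Sx .
$$

For a spread triple this sum has $\Omega(n)$ nonzero coefficients, and $R_1=O(n^2\chi(x))$ by (6). By (5), a spread triple is nested with conditional probability

$$
O\big(n^{-1/2}\chi(E_{\pi'}(\mu))\big). \tag{10}
$$

*Step 3: three deterministic facts.* Suppose that $\mathcal G$ holds.

(a) *If $\dim E_\pi(\mu)\ge2$ and some $x\in E_\pi(\mu)$ has $x_r\ne x_{r'}$, then $(\mu,r,r')$ is nested.* The space $E_{\pi'}(\mu)$ contains $E_\pi(\mu)\cap V_{\pi'}\ne0$. For $w\in E_{\pi'}(\mu)$, the vector $(L-\mu S)w$ is orthogonal to $V_{\pi'}$, and also to $x$ by symmetry. These span $V_\pi$.

(b) *If some nonzero $x\in E_\pi(\mu)$ has $x_r=x_{r'}$, then $(\mu,r,r')$ is nested or $\dim E_{\pi'}(\mu)\ge2$.* This holds because $x\in E_{\pi'}(\mu)$.

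(c) *For fixed $\mu$ and $r$, only $O(1)$ nested triples are not spread.* Consider the functionals $x\mapsto x_j-x_r$ on $E_\pi(\mu)$. Let $Y_0$ be the set of $j$ whose functional is nonzero, and divide $Y_0$ into classes of proportional functionals. For a nested triple, $E_{\pi'}(\mu)=E_\pi(\mu)\cap V_{\pi'}$. So $Y$ is $Y_0$ with the class of $r'$ removed, or $Y_0$ itself if $r'\notin Y_0$. Also $|Y|\ge\delta n$ by property 2. Apply property 3 to $Y_0$, and to the $O(1)$ sets $Y$ that arise by removing a class larger than $\delta'n/2$. This proves (c).

*Step 4: the recursion.* With each maximum taken over $|\pi|=k$, define

$$
\begin{aligned}
a_k&=\max\ \mathbb E\sum_{\mu\in\Sigma_\pi}\chi(E_\pi(\mu)),\\
b_k&=\max\ \mathbb E\,\#\{\mu\in\Sigma_\pi:\dim E_\pi(\mu)\ge2\},\\
t_k&=\max\ n^{-2}\,\mathbb E\,\#\{\text{triples that are nested and spread}\}.
\end{aligned}
$$

By (10), $t_k=O(n^{-1/2}a_{k+1})$. On $\mathcal G$, property 2 and facts (a) and (c) show that each $\mu$ counted in $b_k$ gives at least $\delta n^2-O(n)$ nested and spread triples. Hence

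$$
b_k=O(t_k)+e^{-\Omega(n)}.
$$

To bound $a_k$, discard for each $\mu$ the $O(n)$ pairs that are diagonal, meet $\pi$, or are exceptional in (c). Fact (b) then gives $a_k\le O(1)+t_k+b_{k+1}$. Combining these estimates,

$$
a_k\le O(1)+O(n^{-1/2})(a_{k+1}+a_{k+2}),\qquad 0\le k\le3 .
$$

We always have $a_k\le n$. One application gives $a_1,a_2,a_3=O(\sqrt n)$, and a second gives $a_0,a_1=O(1)$. It follows that $b_0=O(n^{-1/2})$.

Together with connectivity, which covers $\mu=0$, this proves the first assertion of the lemma. The second follows from property 2 and Markov's inequality applied to $a_0$. ∎
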